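\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\total}{\mathrm{sum}}
\newcommand{\crit}{\mathrm{path}}
\newcommand{\Steer}{\mathrm{Steer}}
\newcommand{\Race}{\mathrm{Race}}

\title{Resampling Splits to Attain the Mean-Value Recurrences\\
for Work and Span, up to a $\log^*$ Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected work of a randomized divide-and-conquer algorithm is bounded by any positive solution of $w(x)\ge a(x)+\E[\sum_i w(h_i(x))]$. The matching recurrence $s(x)\ge b(x)+\E[\max_i s(h_i(x))]$ does not bound the expected span. We show that it does, up to a $\log^*$ factor, once the algorithm is allowed to resample its splits.

The result applies to Las Vegas algorithms whose splitting step can be repeated independently, has a worst-case cost given by the input size, and announces the sizes of its recursive calls. The calls may be composed in parallel, in series, or in any acyclic pattern, and their sizes may have any distribution. Suppose that $w$ and $s$ can be evaluated and that only splitting and combining are charged. Then a best-of-$k$ rule has expected work $O(w)$, has span $O(s\log^*(w/(s\delta)))$ with probability $1-\delta$, and takes expected time $O(w/p+s\log^*p)$ on $p$ processors. In the worst case no black-box scheduler avoids the $\log^*$ factor.

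If the size of a call stays hidden until its predecessors return, we show that some algorithms force a polynomial loss in work or span. For recursions of logarithmic depth, polynomial work still gives span $O(s)$ with high probability.
\end{abstract}

\section{Introduction}

Consider an algorithm that divides an input of size $x$ at random into subproblems of sizes $h_1(x),\dots,h_n(x)$ and solves them in parallel. If dividing and combining take work $a(x)$ and span $b(x)$, then the total work and span obey
\begin{equation}\label{eq:true}
W(x)=a(x)+\sum_{i}W(h_i(x)),\qquad S(x)=b(x)+\max_{i}S(h_i(x)).
\end{equation}
One would like to analyze these by finding positive deterministic functions $w$ and $s$ such that
\begin{equation}\label{eq:mean}
w(x)\ge a(x)+\E\Big[\sum_i w(h_i(x))\Big],\qquad
s(x)\ge b(x)+\E\Big[\max_i s(h_i(x))\Big].
\end{equation}
We call these the \emph{mean-value recurrences}. They involve a single split, and so are usually easy to check. The first implies $\E[W(x)]\le w(x)$. The second does not imply $\E[S(x)]\le s(x)$, because the algorithm must wait for its least fortunate call. When some calls run in series, the maximum is replaced by the longest path through the calls. The error can then compound into a polynomial factor, even in very simple examples (\S\ref{sec:examples}).

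Karp~\cite{Karp} gave cook-book tail bounds for work recurrences and raised the problem of the span. Tassarotti answered it under structural hypotheses:

\begin{thm}[{\cite[Theorem 3]{Tassarotti}}]\label{thm:old}
Let $S$ obey \eqref{eq:true}, with bounded recursion depth on each input. Suppose $\E[\max_i h_i(x)]\le m(x)\le x$ with $m(x)/x$ non-decreasing, and let $g$ be monotone with $\sum_i g(h_i(x))\le g(x)$ always. Let $u(x)=b(x)+u(m(x))$, where $u$ and $b$ are continuous and $b$ is strictly increasing where it is positive. If $g(x)\ge1$, then for all integers $r\ge 1$,
\[
\Pr[S(x)>u(x)+r\,b(x)]\le g(x)\Big(\frac{m(x)}{x}\Big)^{r}.
\]
\end{thm}

Some hypotheses beyond \eqref{eq:mean} are unavoidable in any theorem about the algorithm as written. A Las Vegas algorithm, however, is correct whichever split it uses, so it is free to draw several and keep one. This suggests a different question: can such an algorithm always be \emph{made} to run with the work and span that \eqref{eq:mean} predicts?

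The obvious method is to repeat each split until its outcome is within a constant factor of the average. This can lose that factor at every level of the recursion. Nor can the factor be taken close to $1$, since a split that is good for the work may be bad for the span. Moreover, the number of repetitions is random, so the algorithm again has to wait for its least fortunate call.

In this paper we give a method that avoids these losses, which we call \emph{steering}. It has two ingredients:
\begin{itemize}
\item Each call records the factors by which the splits above it have exceeded the forecasts $w$ and $s$. It draws $k$ splits and keeps the one minimizing the sum of these two factors. The $k$th power of this sum is a supermartingale along the recursion, so no loss accumulates with depth.
\item The number $k$ starts as a constant. It is increased, exponentially, only in the parts of the recursion where the sum crosses a threshold. Those parts carry so little of the work that the extra splits are affordable.
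\end{itemize}

Our model is set out in \S\ref{sec:model}. Briefly, splits can be repeated independently, $a\ge b\ge1$ are worst-case costs, each split announces the sizes of all its calls, and only the tolls $a$ and $b$ are charged. The calls may have arbitrary acyclic dependencies. Write $\exp^{(r)}$ for the $r$-fold iterated exponential, and $\log^*y$ for the least $r\ge1$ with $\exp^{(r)}(1)\ge y$. In simplified form, our main result is:

\begin{thm}\label{thm:simple}
Consider a Las Vegas algorithm in this model, together with solutions of its mean-value recurrences that can be evaluated at run time. Let $w$ and $s$ be their values at the input. For every $t\ge1$ there is a steered execution whose work $W^*$ and span $S^*$ satisfy $\E[W^*]\le Ctw$ and, for all integers $r\ge1$,
\[
\Pr[W^*>Ctw]\le e^{-t},\qquad
\Pr[S^*>2rs]\le \frac{C\,w/s}{\exp^{(r)}(t)} .
\]
Here $C$ is an absolute constant. If all calls of each split run in parallel, as in \eqref{eq:true}, and all span tolls are at most $b_{\max}$, then $2rs$ may be replaced by $2s+r\,b_{\max}$.

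For $t=1$ the expected work is $O(w)$, the expected span is $O(s\log^*(w/s))$, and the expected time of a greedy schedule on $p$ processors is $O(w/p+s\log^*p)$.
\end{thm}

The theorem needs no functions $m$ and $g$, no monotonicity, and no bound on the depth or on the number of calls. A subproblem may even be larger than its parent. In Theorem~\ref{thm:old}, each extra toll multiplies the tail bound by $m(x)/x$. For the steered execution of the same recurrence, it adds a level to a tower of exponentials.

No other method of repeating, racing or restarting calls does better in general. We call such a method a \emph{scheduler}; the definition is in \S\ref{sec:lower}.

\begin{thm}\label{thm:lower}
For every integer $n\ge1$ there is an algorithm of the form \eqref{eq:true}, with unit span tolls, $w=3n$ and $s=3$, that has the following property. If $t\ge1$, $r\ge 1$ is an integer and $n\ge\exp^{(r)}(12t)$, then under every scheduler, with probability at least $1/2$, the work exceeds $tw$ or the span exceeds $r+1$.
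\end{thm}

Steering reads the sizes of all the calls of a split before running any of them. Our last result shows that without this information the worst-case loss is polynomial.

\begin{thm}\label{thm:hidden}
Call a scheduler \emph{myopic} if it learns the size of a call only when the predecessors of that call have returned.
\begin{enumerate}
\item[(a)] If the recursion depth is $O(\log w)$, a scheduler that is given only bounds for the top-level input achieves expected work $w^{O(1)}$, and span at most $6s$ with probability at least $1-1/w$.
\item[(b)] There are $c>0$ and algorithms with arbitrarily large $w$ and depth $O(\log w)$, using both serial and parallel calls, on which every myopic scheduler exceeds work $w^{1+c}$ or span $s\,w^{c}$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

We first fix the model (\S\ref{sec:model}). We then prove Theorem~\ref{thm:simple} in a sharper form (\S\ref{sec:steer}), followed by Theorem~\ref{thm:lower} (\S\ref{sec:lower}) and Theorem~\ref{thm:hidden} (\S\ref{sec:hidden}). The paper ends with examples (\S\ref{sec:examples}) and a comparison with earlier work (\S\ref{sec:related}).

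\section{Fork-Join Recurrences}\label{sec:model}

Inputs $z$ come from a countable set, and each has a \emph{size} $x$. A size may be any label, such as a number, a tuple, or an upper bound attached to the input.

A \emph{trial} on $z$ is one run of the randomized splitting step. Its distribution may depend on all of $z$. Trials have no side effects and use fresh randomness. A trial produces a \emph{plan} $P$, which is a finite directed acyclic graph whose vertices are recursive calls, marked with sizes $x_1,\dots,x_n$. The empty plan is a base case.

A call is \emph{ready} once its predecessors have returned. Its input may depend on their answers, but always has the marked size. When all calls have returned, their answers are combined. The algorithm is Las Vegas in the sense that, for every possible trial, correct answers to the calls give a correct answer for $z$.

A trial on an input of size $x$, together with passing on and combining the answers, takes work at most $a(x)$ and adds at most $b(x)$ to the span. We assume $a(x)\ge b(x)\ge1$.

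For a positive function $f$ on sizes, let $\total_P(f)=\sum_i f(x_i)$, and let $\crit_P(f)$ be the largest sum of the values $f(x_i)$ along a directed path of $P$. Both are $0$ for the empty plan. For a plan drawn at size $x$, put
\[
w(P)=a(x)+\total_P(w),\qquad s(P)=b(x)+\crit_P(s).
\]
Positive finite functions $w,s$ \emph{solve the mean-value recurrences} if, for every input $z$ of size $x$,
\begin{equation}\label{eq:general}
\E[w(P)]\le w(x)\qquad\text{and}\qquad \E[s(P)]\le s(x).
\end{equation}
For plans without edges this is \eqref{eq:mean}.

We charge only for tolls. Evaluating $w(P)$ and $s(P)$ counts as part of the trial. Running $k$ trials in parallel and selecting one of them is charged work $k\,a(x)$ and span $b(x)$. A note at the end of \S\ref{sec:steer} treats binary forking.

\section{Steered Executions}\label{sec:steer}

Fix $t\ge1$ and $0<\varepsilon\le1$, and let $\eta=\varepsilon/5$. We use thresholds $\theta_j$ for $j\ge0$, and numbers of trials $k_j$ for $j\ge1$, given by
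\[
\theta_j=(1+\eta)\exp\big(\eta(1-2^{-j})\big),\qquad
T_1=t,\quad T_{j+1}=e^{T_j},\qquad
k_j=\big\lceil 3\cdot2^jT_j/\eta\big\rceil .
\]
The thresholds increase to $\theta=(1+\eta)e^\eta\le e^{2\varepsilon/5}\le1+\varepsilon/2$.

On an input $z$ of size $x$, the procedure $\Steer(z,\alpha,\beta,j)$ does the following.
\begin{enumerate}
\item Run $k_j$ trials on $z$ in parallel. For each resulting plan $P$, compute
\[
\alpha_P=\alpha\,\frac{w(P)}{w(x)},\qquad \beta_P=\beta\,\frac{s(P)}{s(x)} .
\]
Select a plan $P$ that minimizes $\alpha_P+\beta_P$.
\item If $\alpha_P+\beta_P\le\theta_j$, \emph{accept}: carry out $P$, running each of its calls by $\Steer(\cdot,\alpha_P,\beta_P,j)$.
\item Otherwise \emph{reject}: discard the trials and run $\Steer(z,\alpha,\beta,j+1)$.
\end{enumerate}
The \emph{steered execution} on $z$ is $\Steer(z,\eta,1,1)$. It is itself a fork-join computation, and it never cancels a running call.

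We refer to each invocation of $\Steer$ as a \emph{round}. Its \emph{level} is $j$, its \emph{load} is $\lambda=\alpha+\beta$, and its \emph{mass} is $\mu=w(x)/\alpha$. A round \emph{enters} level $j$ if it is the initial round (for $j=1$) or if it follows a rejection at level $j-1$. By construction, every round of level $j$ has load at most $\theta_j$, and every round entering level $j$ has load at most $\theta_{j-1}$.

If a round accepts $P$, the calls of $P$ receive masses $\mu_i=w(x_i)/\alpha_P$. The definitions of $\alpha_P$ and $\beta_P$ give
\begin{equation}\label{eq:conserve}
\mu=\frac{a(x)}{\alpha_P}+\sum_i\mu_i,\qquad
\frac{s(x)}{\beta}=\frac{b(x)+\crit_P(s)}{\beta_P},\qquad \alpha_P,\beta_P\le\theta .
\end{equation}
We begin by showing that little mass leaves any level.

\begin{lemma}\label{lem:escape}
Consider a round of level $j$ with mass $\mu$ and load $\lambda\le\theta_j$. Among this round and its descendants of level $j$, the expected total mass of those that reject is at most $\mu\,(\lambda/\theta_j)^{k_j}$.
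\end{lemma}

\begin{proof}
We use induction on $\lfloor\theta\mu\rfloor$. This is valid because \eqref{eq:conserve} and $a\ge1$ give $0<\theta\mu_i\le\theta\mu-1$.

Write $k=k_j$. Let $\lambda_1,\dots,\lambda_k$ be the values of $\alpha_P+\beta_P$ in the $k$ trials, and let $\lambda_*$ be the smallest. These values are independent, and each has mean at most $\lambda$ by \eqref{eq:general}. Hence
\[
\E[\lambda_*^k]\le\E[\lambda_1\cdots\lambda_k]\le\lambda^k .
\]
It therefore suffices to bound the conditional expectation, given the trials, by $\mu(\lambda_*/\theta_j)^k$.

If $\lambda_*>\theta_j$, the round rejects and has no descendants of level $j$. The total is then $\mu\le\mu(\lambda_*/\theta_j)^k$. Otherwise, each call of the accepted plan that starts does so with load $\lambda_*$ and fresh randomness. The induction hypothesis applies to it whatever input it receives. So the expected total is at most $\sum_i\mu_i(\lambda_*/\theta_j)^k\le\mu(\lambda_*/\theta_j)^k$.
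\end{proof}

Charge each round of level $j$ the work $k_ja(x)$. Let $W_j$ be the total charge at level $j$, and let $R_r=\sum_{j>r}W_j$. From now on, $w$ and $s$ without arguments denote the values at the initial input.

\begin{lemma}\label{lem:work}
We always have $W_1\le300\,tw/\varepsilon^2$. For every $r\ge1$,
\[
\E[R_r]\le\frac{600\,w}{\varepsilon^2\exp^{(r)}(t)} .
\]
\end{lemma}

\begin{proof}
Let $M_j$ be the total mass of the rounds entering level $j$, so that $M_1=w/\eta$. The rounds of level $j$ form a forest rooted at these rounds. An accepting round has $a(x)\le\theta(\mu-\sum_i\mu_i)$ by \eqref{eq:conserve}. A rejecting round is a leaf of the forest and has $a(x)\le w(x)\le\theta\mu$. Summing over the forest gives
\[
W_j\le\theta k_jM_j .
\]
Since $\theta\le3/2$ and $k_j\le4\cdot2^jT_j/\eta$, we get $W_1\le12\,tw/\eta^2=300\,tw/\varepsilon^2$.

Next, $M_{j+1}$ is the total mass of the rounds that reject at level $j$. Applying Lemma~\ref{lem:escape} to each round entering level $j$, we obtain
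\[
\E[M_{j+1}]\le\Big(\frac{\theta_{j-1}}{\theta_j}\Big)^{k_j}\E[M_j]
=e^{-\eta2^{-j}k_j}\,\E[M_j]\le T_{j+1}^{-3}\,\E[M_j].
\]
In particular $\E[M_{j+1}]\le T_{j+1}^{-3}\,w/\eta$. Because $e^y\ge2y$, we have $T_{j+1}\ge2T_j$, and so $T_{j+1}\ge2^j$. Therefore
\[
\E[W_{j+1}]\le\frac{12\cdot2^j\,w}{\eta^2\,T_{j+1}^2}\le\frac{300\,w}{\varepsilon^2\,T_{j+1}} .
\]
The sum over $j\ge r$ is at most twice the bound for $j=r$, and $T_{r+1}=\exp^{(r)}(t)$.
\end{proof}

Every round is charged at least $1$, so with probability one there are finitely many rounds. The steered execution thus terminates. Its answer is correct because the algorithm is Las Vegas. We can now bound the span of each finite execution.

\begin{lemma}\label{lem:span}
For every $r\ge1$ we have $S^*\le r\theta s+R_r$. If plans have no edges and all span tolls are at most $b_{\max}$, then also $S^*\le\theta s+r\,b_{\max}+R_r$.
\end{lemma}

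\begin{proof}
We show by induction, from the leaves up, that a call of size $x$ with parameter $\beta$ has span at most $r\theta s(x)/\beta$ plus the charges made inside it at levels above $r$.

The call consists of some rejecting rounds and one accepting round, all at different levels, followed by the calls of the accepted plan $P$. Its rounds of level at most $r$ contribute at most $r\,b(x)\le r\theta\,b(x)/\beta_P$. Each of its other rounds contributes at most $b(x)\le a(x)$, which is at most the charge of that round. By induction, the calls of $P$ contribute at most $r\theta\,\crit_P(s)/\beta_P$ plus their charges at levels above $r$. By \eqref{eq:conserve}, the two main terms add up to $r\theta s(x)/\beta$. The first claim is the case $\beta=1$.

If plans have no edges, the span is at most the sum of the tolls $b$ along one chain of rounds from the root to a leaf. By \eqref{eq:conserve}, the quantity $s(x)/\beta$ drops by at least $b(x)/\theta$ at each accepting round of the chain. So the accepting rounds contribute at most $\theta s$. The rejecting rounds of the chain have different levels, so they contribute at most $r\,b_{\max}+R_r$.
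\end{proof}

\begin{thm}\label{thm:main}
In the model of \S\ref{sec:model}, let $w,s$ satisfy \eqref{eq:general}, and let $t\ge1$ and $0<\varepsilon\le1$. With probability one the steered execution returns a correct answer. Its work satisfies
\[
\E[W^*]\le 900\,tw/\varepsilon^2,\qquad \Pr[W^*>900\,tw/\varepsilon^2]\le e^{-t}.
\]
For all integers $r\ge1$, its span satisfies
\[
\E[S^*]\le(1+\varepsilon)rs+\frac{600\,w}{\varepsilon^2\exp^{(r)}(t)},\qquad
\Pr[S^*>(1+\varepsilon)rs]\le\frac{1200\,w/s}{\varepsilon^3\exp^{(r)}(t)} .
\]
If plans have no edges and all span tolls are at most $b_{\max}$, then both span bounds also hold with $(1+\varepsilon)s+r\,b_{\max}$ in place of $(1+\varepsilon)rs$.
\end{thm}

\begin{proof}
We have $W^*\le W_1+R_1$. Lemma~\ref{lem:work} gives the bound on the mean, and together with Markov's inequality it gives $\Pr[R_1>600\,w/\varepsilon^2]\le e^{-t}$. The bounds on $\E[S^*]$ follow from Lemmas~\ref{lem:work} and~\ref{lem:span}. Since $\theta\le1+\varepsilon/2$, the span can exceed either of the stated thresholds only if $R_r>\varepsilon s/2$. Markov's inequality bounds the probability of this event.
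\end{proof}

Taking $\varepsilon=1$ gives the tail bounds of Theorem~\ref{thm:simple}. Now take $t=1$ as well. The choice $r=\log^*(w/s)$ bounds the expected span. The choice $r=\log^*(1200\,w/(s\delta))$ gives span $O(s\log^*(w/(s\delta)))$ with probability $1-\delta$. Finally, a greedy schedule on $p$ processors takes time at most $W^*/p+S^*$~\cite{Brent}. With $r=\log^*p$, its expectation is $O(w/p+s\log^*p)$. This proves Theorem~\ref{thm:simple}.

\emph{Note:} If only binary forks are available, launching $k_j$ trials and finding the minimum adds work $O(k_j)$ and span $O(\log k_j)$ to a round. Up to a constant factor, the charge of the round covers the extra work, and at levels above $r$ it also covers the extra span. So for a given $r$ the theorem holds with larger constants, provided $s$ is computed with the toll $b(x)+O(\log k_r)$.

\section{Lower Bounds}\label{sec:lower}

In the algorithms used for lower bounds, the tolls are integers, a trial costs exactly $a(x)$ and lasts exactly $b(x)$ steps, and combining is free.

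A \emph{scheduler} knows the algorithm and may use private randomness. At each integer time it may start any finite number of trials on any ready calls, depending on what it has seen so far. Work is charged when a trial starts. A finished trial creates an \emph{attempt}, which is a fresh copy of the calls of its plan. A call returns as soon as all the calls of one of its attempts have returned. There is no other way to obtain an answer, and in this sense the scheduler is black-box. It may pursue many attempts at once and may abandon any of them. Its span is the time at which the top-level call returns.

A \emph{coin call} has $a=b=1$. Its plan is empty with probability $1/2$ and otherwise consists of one coin call. The values $w=s=2$ satisfy \eqref{eq:general} for it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the top-level call have $a=n$ and $b=1$, and let its plan consist of $n$ parallel coin calls. Then $w=3n$ and $s=3$. Put $K=3t$, and stop the scheduler before its work exceeds $Kn=tw$.

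Every coin trial descends from one of the $n$ positions of a top-level plan. Say that position $i$ is \emph{open} until some trial descending from position $i$, in any attempt, yields the empty plan. The top-level call cannot return while a position is open. The coin trials that finish by time $r+1$ start at times $1,\dots,r$.

Define $u_0=1$ and $u_{j+1}=2u_j2^{Ku_j}$. Suppose that $m\ge n/u_j$ positions are open at time $j+1$, and that the $i$th of them then receives $n_i$ trials. These positions remain open independently, with probabilities $2^{-n_i}$. By convexity, the expected number that remain open is at least
\[
m\,2^{-Kn/m}\ge 2n/u_{j+1}.
\]
By the Chernoff bound, fewer than $n/u_{j+1}$ remain open with probability at most $\exp(-n/(4u_{j+1}))$.

The numbers $v_j=4Ku_j\ge12$ satisfy $v_{j+1}=2v_j2^{v_j/4}\le e^{v_j}$. Hence $4u_r\le\exp^{(r)}(12t)\le n$. Also $u_{j+1}\ge4u_j$. So the error probabilities for $j=0,\dots,r-1$ add up to at most $\sum_{i\ge0}e^{-4^i}<1/2$. If none of these errors occurs, some position is open at time $r+1$.
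\end{proof}

By Markov's inequality, a scheduler with expected work $O(w)$ therefore has expected span $\Omega(s\log^*(w/s))$ on this family. On $p=n$ processors, time $r+1$ permits work at most $(r+1)n\le rw$. Taking $t=r$ shows that the expected time is $\Omega(\log^*p)$, although $w/p=s=3$.

The two rates of decay in Theorem~\ref{thm:simple} are also best possible, up to the constant multiplying $t$. For a single coin call, the work exceeds $tw=2t$ with probability at least $4^{-t}$. If the expected work is at most $tw$ and $p_j$ is the probability that the span exceeds $j$, then Jensen's inequality gives $p_{j+1}\ge p_j2^{-2t/p_j}$. Thus $p_r\ge1/u_r\ge1/\exp^{(r)}(12t)$.

\section{Hidden Sizes}\label{sec:hidden}

A \emph{myopic} scheduler sees the graph of each plan, and sees the size of each call once that call is ready. It learns nothing else about the outcome of a trial. We first give an upper bound that uses no sizes at all, and then prove the lower bound.

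\subsection{Racing}

The procedure $\Race(z,B,j)$ does nothing if $j=0$. Otherwise, for each integer $1\le i\le B$ in parallel, it runs a trial on $z$ and carries out the plan, using $\Race(\cdot,B/i,j-1)$ for the calls. It returns the first answer obtained.

We measure depth by a third mean-value recurrence. Let $d$ be a positive function with $\E[d(P)]\le d(x)$ for every input of size $x$, where $d(P)=1+\max_i d(x_i)$ and an empty maximum is $0$.

\begin{thm}\label{thm:race}
Let $w,s,d$ be the values at the input $z$ of solutions of the three recurrences, and let $0<\delta\le1$. Put $D=\lceil6d\rceil$, $k=\lceil\ln(6w/\delta)/D\rceil$ and $B=2(e(k+1))^D$. With probability at least $1-\delta$, $\Race(z,B,D)$ returns within time $6s$. Its expected work is at most
\[
2^DB^2w=w\,\big(2+\ln(w/\delta)/d\big)^{O(d)} .
\]
\end{thm}

\begin{proof}
By induction on $j$, the expected work of $\Race(z,B,j)$ is at most $2^jB^2w(x)$, for all $z$ and $B$. Indeed, the $i$th attempt costs at most $2^{j-1}(B/i)^2\,\E[w(P)]$ in expectation, and $\sum_i i^{-2}\le2$.

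For the span we prove the following claim by induction on $j$. Let $\alpha,\beta,\gamma>0$ satisfy $g:=1-\alpha-\beta-\gamma>0$, and let $j\ge d(x)/\gamma$. Then for every $B>0$ and every $z$ of size $x$,
\begin{equation}\label{eq:race}
\Pr\big[\Race(z,B,j)\text{ does not return within }s(x)/\beta\big]
\le\frac{w(x)}{\alpha}\Big(\frac{(k+1)^j}{Bg}\Big)^k .
\end{equation}
The claim is vacuous for $j\le1$ and trivial for $B<1$. For the $i$th plan $P_i$, let
\[
\alpha_i=\alpha\frac{w(P_i)}{w(x)},\quad \beta_i=\beta\frac{s(P_i)}{s(x)},\quad
\gamma_i=\gamma\frac{d(P_i)}{d(x)},\quad g_i=\max(0,\,1-\alpha_i-\beta_i-\gamma_i).
\]
The $g_i$ are independent and identically distributed in $[0,1]$, with mean at least $g$. Let
\[
L=\min\Big(Bg,\ \min_{i\le B}\ ig/g_i\Big),
\]
where $ig/0=\infty$. For $0<y<Bg$ we have $g_1y/g<B$, and so
\[
\Pr[L>y]=\prod_{i\le B}\Pr[g_1y/g<i]\le\exp\big(-\E\lfloor g_1y/g\rfloor\big)\le e^{1-y}.
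\]
Thus $L$ is stochastically dominated by $1$ plus a standard exponential variable. By Minkowski's inequality, $\E[L^k]\le(k+1)^k$.

It remains to bound the failure probability, given the trials, by
\[
\frac{w(x)}\alpha\Big(\frac{(k+1)^{j-1}L}{Bg}\Big)^k .
\]
If $L=Bg$, this expression is at least $1$. Otherwise $L=ig/g_i$ for some $i$ with $g_i>0$, and then $\alpha_i,\beta_i,\gamma_i<1$. Every call of $P_i$, of size $x'$ say, has $d(x')/\gamma_i\le d(x)/\gamma-1/\gamma_i\le j-1$. We apply \eqref{eq:race} to each such call with parameters $\alpha_i,\beta_i,\gamma_i$, $B/i$ and $j-1$. The factors $w(x')/\alpha_i$ sum to at most $w(x)/\alpha$, so the union bound gives the displayed expression. If no call of $P_i$ fails, the attempt finishes within $b(x)+\crit_{P_i}(s)/\beta_i\le s(x)/\beta$. This proves \eqref{eq:race}.

With $\alpha=\beta=\gamma=1/6$ and the stated values of $B$, $D$ and $k$, the right side of \eqref{eq:race} is $6w\,e^{-Dk}\le\delta$.
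\end{proof}

If the depth is bounded outright, we may attach the number of remaining levels to each size and use it as $d$. For $d=O(\log w)$ and $\delta=1/w$ the work is $w^{O(1)}$, which gives Theorem~\ref{thm:hidden}(a).

\subsection{A polynomial lower bound}

We construct an algorithm in which the quality of a split becomes visible only after about half of the work below it has been done. Accepting every split then loses a constant factor per level, and so does trying again. The main difficulty is that a scheduler might sample many attempts cheaply and pursue only those that begin well. To handle this, we bound success probabilities in proportion to the expected work.

We need a direct product lemma. A \emph{game} is a process in which a player makes moves. Each move has a known non-negative cost and finitely many random outcomes, whose distribution depends only on the move and on the history of that game. Some histories are \emph{winning}, and so are all their extensions. A strategy makes a bounded number of moves and may stop at any time.

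\begin{lemma}\label{lem:two}
Suppose that in each of $n$ independent games, every strategy wins with probability at most $\kappa$ times its expected cost. Consider a strategy that interleaves the games and whose total cost $W$ never exceeds $K$. It wins at least two games with probability at most $\kappa^2K\,\E[W]$.
\end{lemma}

\begin{proof}
Given the current history of game $i$, let $V_i$ be the supremum, over all ways of continuing that game alone, of the probability of winning minus $\kappa$ times the expected further cost. Then $V_i\ge0$ always, $V_i=0$ initially, and $V_i=1$ once the game is won. A move of cost $c$ in game $i$ raises $V_i$ by at most $\kappa c$ in expectation, since making that move is one way to continue.

Let $U$ be $K$ minus the cost so far, and put
\[
\Phi=\sum_{i<i'}V_iV_{i'}+\kappa U\sum_iV_i .
\]
In expectation, a move of cost $c$ changes the first term by at most $\kappa c\sum_iV_i$, and the second by at most $-\kappa c\sum_iV_i+\kappa^2Kc$. So the final value of $\Phi$ has mean at most $\kappa^2K\,\E[W]$. This value is non-negative, and it is at least $1$ if two games are won.
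\end{proof}

\paragraph{The algorithm.} Let $n$ be a large constant, chosen below. Let $H$ be a large integer and $A=9^H$. Sizes are pairs $(j,y)$, and a \emph{stage} $(j,y)$ is a set of $n$ parallel calls of size $(j,y)$.
\begin{itemize}
\item A call $(0,y)$ has $a=A$, $b=y$ and the empty plan.
\item A call $(j+1,y)$ has $a=b=1$. Its trial draws a \emph{factor} $\xi$ uniformly from $\{7/8,\,9/8\}$. The plan has a first stage $(j,y)$ and a second stage $(j,\xi y)$. Every call of the first stage precedes every call of the second.
\item The top-level call has $a=b=1$, and its plan is one stage $(H,8^H)$.
\end{itemize}
Every $y$ that occurs is an integer between $1$ and $A$. Since $\E[\xi]=1$, the functions
\[
w(j,y)=(2n)^j(A+1)-1,\qquad s(j,y)=2^j(y+1)-1
\]
satisfy \eqref{eq:general}, with $w=n(2n)^H(A+1)$ and $s=2^H(8^H+1)$ at the top level.

A myopic scheduler learns the factor of an attempt only when the first stage of that attempt finishes. We may therefore assume that the factor is drawn at that moment. The \emph{duration} of a stage is the time from when it is ready until all its calls have returned. Its \emph{cost} is the work spent inside it during that time.

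\begin{lemma}\label{lem:stage}
There are constants $n$ and $\delta_0\le1/2$, independent of $H$, with the following property. Let $G_j=(8.005\,n)^j\,nA/2$, let $\tau>0$, and let $K=G_jy^2/\tau^2$. If a myopic scheduler spends total work $W$ on a stage $(j,y)$, then
\[
\Pr[\text{the stage finishes with duration}\le\tau\text{ and cost}\le K]\le\delta_0\,\E[W]/K .
\]
\end{lemma}

\begin{proof}
Let $f(\xi)=(1+\xi^{2/3})^3$. Direct calculation gives
\begin{equation}\label{eq:numbers}
7.02<f(7/8)<10,\qquad 9.02<f(9/8)<10,\qquad 2^{1/3}+(7/8)^{2/3}>1+(9/8)^{2/3}.
\end{equation}
In particular $\E[f(\xi)]>8.02$. By Hoeffding's inequality there is an absolute constant $c_0>0$ such that the average of $n$ independent copies of $f(\xi)$ is below $8.018$ with probability at most $e^{-c_0n}$. Put $N=8000$ and $\delta_0=\frac12(18Nn)^{-2}$. Choose $n\ge3000$ so large that $18ne^{-c_0n}\le\delta_0/2$.

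We use induction on $j$. A stage $(0,y)$ needs duration at least $y$ and cost at least $nA$. If $\tau\ge y$ then $nA>K$, so the probability is $0$.

Assume the lemma for $j$, and consider a stage $(j+1,y)$ that is ready at time $0$. Put
\[
K=G_jy^2/\tau^2,\qquad K'=G_{j+1}y^2/\tau^2=8.005\,nK .
\]
We stop the scheduler after time $\tau$, and before its work exceeds $K'$. This preserves the event in question and does not increase $W$.

By a \emph{substage} we mean the first or second stage of an attempt on one of the $n$ calls. The induction hypothesis applies to each substage, conditionally on the history at the moment it becomes ready. This is because everything outside the substage can be simulated with private randomness. Different substages use disjoint work, so the resulting bounds can be added.

\emph{Step 1: it is rare for two calls to be lucky.} Say that a substage $(j,y')$ is \emph{lucky} if it finishes with duration at most $\tau'$ and cost at most $G_jy'^2/\tau'^2$, for some $\tau'$ in the grid $\{i\tau/N: i=N/4,\dots,N\}$. Each of these cost limits is at least $(7/8)^2K\ge K/2$. Say that a call is lucky if one of its substages is.

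Sum the induction hypothesis over the substages and over the grid. This shows that a scheduler working on a single call makes it lucky with probability at most $\kappa=2N\delta_0/K$ times its expected work.

Now regard each of the $n$ calls as a game with its own clock. A move either starts a trial, at the cost of its toll, or advances the clock by one step at no cost. The game is won when the call is lucky. Our scheduler interleaves these games, so Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:lucky}
\Pr[\text{at least two calls are lucky}]\le\kappa^2K'\,\E[W]\le(18Nn\delta_0)^2\,\frac{\E[W]}{K'}=\frac{\delta_0}2\,\frac{\E[W]}{K'} .
\end{equation}

\emph{Step 2: the work of a call that is not lucky.} Let $\xi_i^*$ be the factor of the earliest attempt on call $i$ to finish its first stage, with ties broken by order of creation. We claim that if call $i$ returns by time $\tau$ and is not lucky, then it has used work at least $0.999\,f(\xi_i^*)K$ when it returns.

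Since $f<10$, we may assume that this work is less than $10K$. Consider a substage $(j,y')$ of the call that has finished by then, with duration $\sigma\le\tau$. We must have $\sigma>\tau/4$. Otherwise the substage would be lucky, because $10K\le G_jy'^2/(\tau/4)^2$. Round $\sigma$ up to a grid point $\tau'$, so that $\sigma/\tau'\ge1-4/N$. As the substage is not lucky, its cost exceeds
\[
G_jy'^2/\tau'^2\ge0.999\,G_jy'^2/\sigma^2 .
\]

Suppose the attempt that answers the call has factor $\xi$, finishes its first stage at time $\tau_1$, and has a second stage of duration $\tau_2$. Then $\tau_1+\tau_2\le\tau$. Let $\ell=1$ if this is the attempt that defines $\xi_i^*$, and let $\ell=2$ otherwise. At least $\ell$ first stages of the call have finished by time $\tau_1$. By H\"older's inequality, the work is at least
\[
0.999\,G_jy^2\Big(\frac{\ell}{\tau_1^2}+\frac{\xi^2}{\tau_2^2}\Big)\ge0.999\,K\big(\ell^{1/3}+\xi^{2/3}\big)^3 .
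\]
If $\ell=1$, the last factor equals $f(\xi_i^*)$. If $\ell=2$, it exceeds $f(9/8)\ge f(\xi_i^*)$ by \eqref{eq:numbers}. This proves the claim.

\emph{Step 3: it is rare for the factors to be favorable.} We may draw $\xi_1^*,\dots,\xi_n^*$ independently in advance and reveal each one when it is needed. Let $F$ be the event that some first stage of an attempt on one of the $n$ calls finishes by time $\tau$. No $\xi_i^*$ is used before such a stage finishes, so $F$ is independent of them.

A first stage that finishes by time $\tau$ has cost either at most $K$ or more than $K$. We bound the first case by the induction hypothesis and the second by Markov's inequality. This gives $\Pr[F]\le(\delta_0+1)\E[W]/K\le18n\,\E[W]/K'$. Hence
\begin{equation}\label{eq:favor}
\Pr\Big[F\text{ and }\sum_if(\xi_i^*)<8.018\,n\Big]\le18ne^{-c_0n}\,\frac{\E[W]}{K'}\le\frac{\delta_0}2\,\frac{\E[W]}{K'} .
\end{equation}

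Finally, suppose that the stage finishes by time $\tau$, so that $F$ holds. If neither of the events in \eqref{eq:lucky} and \eqref{eq:favor} occurs, then Step 2 shows that its cost is at least
\[
0.999\,(8.018\,n-10)K>8.005\,nK=K',
\]
where we used $n\ge3000$. Adding \eqref{eq:lucky} and \eqref{eq:favor} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}(b)]
Let $\rho=8.005/8$, $\tau=s\rho^{H/4}$ and $K=G_H(8^H)^2/\tau^2$. Since $s\le2^{H+1}8^H$ and $A+1\le2A$, we have
\[
K\ge(2n)^H\,nA\,\rho^{H/2}/8\ge w\rho^{H/2}/16 .
\]
Stop the scheduler before its work exceeds $K$, and sum Lemma~\ref{lem:stage} over the attempts on the top-level call. The probability of returning by time $\tau$ with work at most $K$ is then at most $\delta_0\le1/2$. Since $\log w=\Theta(H)$, there is a constant $c>0$ such that $\tau\ge sw^c$ and $K\ge w^{1+c}$ for all large $H$.
\end{proof}

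\section{Examples}\label{sec:examples}

In each example it suffices to exhibit solutions of \eqref{eq:general}.

\paragraph{Quicksort and Karp-type recurrences.} Suppose that plans have no edges, that sizes are numbers with $1\le h_i(x)\le x$, and that $b$ is non-decreasing. Suppose also that $\E[\max_ih_i(x)]\le m(x)$, where $m(x)/x<1$ is non-decreasing. In the spirit of the integral bound of~\cite{KUW}, put
\[
c(x)=\frac{b(x)}{1-m(x)/x},\qquad s(x)=c(x)+\int_1^x\frac{c(y)}y\,dy,\qquad s(0)=0 .
\]
For $1\le h\le x$ we have
\[
s(x)-s(h)\ge c(x)-c(h)+c(h)\ln(x/h)\ge c(x)(1-h/x).
\]
The resulting inequality also holds for $h=0$. Taking $h=\max_ih_i(x)$ and averaging shows that $s$ solves the span recurrence.

For the work we use Tassarotti's reduction~\cite{Tassarotti}. Suppose that $g$ is positive, $\sum_ig(h_i(x))\le g(x)$, and $a/g$ is non-decreasing. Then $w=g\tilde s$ is a solution, where $\tilde s$ is the function above built from the toll $a/g$.

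For quicksort on $n$ keys this gives $w=O(n\log n)$ and $s=O(\log^2n)$. The steered execution has expected work $O(n\log n)$. With probability $1-\delta$ its span is
\[
O\big(\log^2n+\log n\cdot\log^*(1/\delta)\big).
\]
For the original algorithm, Theorem~\ref{thm:old} gives this bound with $\log(1/\delta)$ in place of $\log^*(1/\delta)$.

\paragraph{Square-root splitting.} Let sizes be positive integers, with $a(x)=x$, $b(x)=1$ and $\sum_ih_i(x)\le x$. Suppose that sizes below $16$ are base cases, and that $\E[\max_ih_i(x)]\le\sqrt x$ otherwise.

The function $s(x)=3\log_2\log_2(x+4)$ is increasing and concave. For $x\ge16$ we have $\sqrt x+4\le x^{3/4}$, so $s(\sqrt x)\le s(x)-1$. By Jensen's inequality, $s$ and $w(x)=x\,s(x)$ satisfy \eqref{eq:mean}. On an input of size $n$, steering therefore gives expected work $O(n\log\log n)$, and span $O(\log\log n+\log^*(1/\delta))$ with probability $1-\delta$.

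Without steering, the expected span can be $\Omega(\log n)$. Take $n=17^{2^k}$, and split each size $x>17$ into $\sqrt x$ equal parts. Let a call of size $17$ repeat itself with probability $1/5$ and stop otherwise. The span is then at least the maximum of $n/17$ independent geometric variables.

\paragraph{Serial and parallel calls.} Let $a=b=1$, and let size $1$ be the base case. A call of size $n=2^j>1$ chooses between two plans with equal probability. One plan has ten parallel calls of size $n/2$. The other has three consecutive stages, each of two parallel calls of size $n/2$. Then $w(n)=2n^3-1$ and $s(n)=2n-1$ satisfy \eqref{eq:general}.

For the original algorithm, let $Y_j$ be the expected maximum of the spans of two independent calls of size $2^j$. With probability $3/4$ at least one of them has three stages, so $Y_j\ge(\frac34\cdot3+\frac14)Y_{j-1}$. The expected span is at least $Y_j/2=\Omega(n^{\log_2 2.5})=\Omega(n^{1.32})$.

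Insisting on the first plan costs work $n^{\log_210}$, and insisting on the second costs span $n^{\log_23}$. Steering gives expected work $O(n^3)$ and expected span $O(n\log^*n)$.

\section{Conclusion and Related Work}\label{sec:related}

We have shown that a Las Vegas fork-join algorithm whose splits announce their sizes can be made to obey its mean-value recurrences. The price is a constant factor in work and a $\log^*$ factor in span, and this is optimal for black-box schedulers. Steering changes the distribution of the recursion tree, so it is unsuitable when that distribution is part of the specification, as it is for a sampler.

Two questions remain open. Our polynomial lower bound has a very small exponent, and we do not know the true one. The bound also uses serial calls. We do not know whether, for purely parallel calls, a scheduler that never sees sizes can come within polylogarithmic factors of $w$ and $s$.

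The tail bounds of Karp~\cite{Karp}, Chaudhuri and Dubhashi~\cite{CD} and Tassarotti~\cite{Tassarotti} concern the unmodified algorithm. So do the more recent automated analyses of Sun et al.~\cite{Sun} and of Zhou, Wang and Reps~\cite{ZWR}. Our mass plays the part of Tassarotti's function $g$. The difference is that the execution constructs it, so its existence need not be assumed.

Restart strategies for Las Vegas algorithms were developed by Luby, Sinclair and Zuckerman~\cite{LSZ} and by Alt et al.~\cite{Alt}; see~\cite{Scaman,AH} for recent work. These strategies treat the whole algorithm as one black box. They are myopic in our sense, so by Theorem~\ref{thm:hidden}(b) they cannot give Theorem~\ref{thm:simple}, even when applied to every call.

Several ingredients of our proofs have precedents. Choosing the best of several random splits is the idea behind the polling technique of Reif and Sen~\cite{RS}. Choice among independent samples at every step of a random walk is studied by Georgakopoulos et al.~\cite{GHSS}. Giving more processors to the few tasks that have failed, and the $\log^*$ bounds that result, are familiar from fast PRAM algorithms~\cite{GG,MV,GMV}. The proof of Theorem~\ref{thm:lower} is a round-by-round argument of the kind used in that literature; compare~\cite{MacKenzie}. The unequal budgets in $\Race$ follow the idea of Levin's universal search~\cite{Levin}, and Lemma~\ref{lem:two} is in the spirit of martingale proofs of direct product theorems~\cite{Drucker}. What is new, to our knowledge, is a rule that controls work and span together for arbitrary split distributions with no loss per level, and the separation between announced and hidden sizes.

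Finally, Hutton and Melrod~\cite{HM} turn expected linear work into linear work with high probability for several specific problems. The coin call of \S\ref{sec:lower} shows that no such result follows from the mean-value recurrences alone.

\end{document}
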